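# On the optimal number of inner iterations in inexact proximal Gauss-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact proximal Gauss-Newton methods approximate a proximal point in the metric $F'(x)^*F'(x)$ through Euclidean proximal evaluations. We determine how many evaluations are needed for each injective Jacobian on $\mathbb R^d$, in the worst case over the convex penalty, when all other computation is free. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values and $\nu=\min_{0\le r\le d/2}(r+\sigma_{r+1}/\sigma_{d-r})$. For $\nu\ge100$ and relative accuracy $\varepsilon\le\min\{10^{-7},\sigma_d/\sigma_1\}$, the optimal deterministic count is $\nu\log(1/\varepsilon)$, up to absolute constants. The main part is a lower bound that holds in fixed dimension, for arbitrarily small $\varepsilon$ and arbitrary step sizes. If moreover $\nu$ is large and $\varepsilon\le\nu^{-8}$, randomization saves at most a factor $O(\log\nu)$. We also obtain the sharp deterministic complexity of Euclidean contractions and of smooth strongly convex-concave saddle point problems, at high accuracy, when the dimension is even and both it and the condition number are at least 100.

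## 1 Introduction

Let $X=\mathbb R^d$ and let $Y$ be a Hilbert space. We study the problem

$$\min_{x\in X}\ \tfrac12\|F(x)\|^2+J(x), \tag{$\mathcal P$}$$

with $F:X\to Y$ differentiable and $J$ proper, convex and lower semicontinuous. The proximal Gauss-Newton method of Salzo and Villa [15] iterates the map

$$\bar G(x)=\arg\min_{z\in X}\ \tfrac12\|F(x)+F'(x)(z-x)\|^2+J(z). \tag{1}$$

This is a proximal step in the metric $H(x)=F'(x)^*F'(x)$, whereas usually only the Euclidean map $\operatorname{prox}_{\gamma J}$ is available. Porta, Villa, Viola and Zach [13] proved local convergence when (1) is solved up to an error proportional to the distance from the solution. In their experiments they use a fixed number $M$ of inner iterations, each with one Euclidean proximal evaluation. Their work raises a basic question: for a given Jacobian, how large must $M$ be if the best possible inner method is used?

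Several upper bounds are known. Let $\kappa$ be the condition number of $F'(x)$. Accelerated proximal gradient methods [11] reach relative accuracy $\varepsilon$ with $O(\kappa\log(\kappa/\varepsilon))$ evaluations, and cutting-plane methods replace the factor $\kappa$ by $d$ [6, 10]. Becker, Fadili and Ochs [1] reduce a rank-$r$ modification of a simple metric to an equation in $r$ unknowns, and Friedlander and Goh [3] treat structured penalties. In a related setting, nesting an accelerated method inside a cutting-plane method costs the product of the two counts [4]. Acceleration has also been combined with centres of nested convex sets in non-Euclidean geometries [9].

The usual lower bounds for proximal oracles and saddle point problems [19, 20] spend a new dimension on every call. They therefore give at most $O(d)$ calls for a fixed Jacobian, however small $\varepsilon$ is. Dimension-dependent bounds for convex minimization go back to Nemirovsky and Yudin [10]; see also the recent preprint [12]. Lower bounds for gradient oracles do not transfer to our setting, where one call minimizes $J+\frac\mu2\|\cdot\|^2$ exactly.

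We show that, at high accuracy, one spectral quantity $\nu$ answers the question up to absolute constants, provided $\nu\ge100$. The main contribution is an adversary that reuses the same $O(\nu)$ dimensions indefinitely and concedes only a constant factor in accuracy per $\Omega(\nu)$ calls. We also give a matching method and a nearly matching lower bound for randomized methods. To our knowledge, no such characterization has been published.

Only proximal evaluations are counted. The matching method uses eigenvectors of $H(x)$ and means of log-concave densities, and we do not claim that it is competitive in running time.

## 2 The algorithm and its complexity analysis

Fix $x$ with $F'(x)$ injective. Write $H=H(x)$ and $\langle p,q\rangle_H=\langle p,Hq\rangle$. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the singular values of $F'(x)$, so that $\kappa=\sigma_1/\sigma_d$. Translating $J$ and adding a linear function to it do not change the cost of its proximal map. Hence (1) reduces, with $\bar p=\bar G(x)-x$, to

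$$\bar p=\arg\min_{p\in X}\ J(p)+\tfrac12\|p\|_H^2. \tag{2}$$

**Definition 1** A *call* $(u,\gamma)\in X\times\,]0,+\infty[$ returns the *answer* $p=\operatorname{prox}_{\gamma J}(u)$ and the value $J(p)$. A method knows $H$, accesses $J$ only through adaptively chosen calls, and is otherwise unrestricted. We denote by $M(H,\varepsilon)$ the least number of calls with which some deterministic method returns, for every proper, convex, lower semicontinuous $J$, a point $\hat p$ such that

$$\|\hat p-\bar p\|\le\varepsilon\|\bar p\|.$$

The number $M_{\rm ran}(H,\varepsilon)$ is defined likewise for randomized methods that succeed with probability at least $2/3$ for every $J$.

**Definition 2** The *trimmed condition number* is

$$\nu=\nu(H)=\min\Big\{r+\frac{\sigma_{r+1}}{\sigma_{d-r}}:\ r\in\mathbb Z,\ 0\le r\le d/2\Big\}.$$

Note that $1\le\nu\le\min\{\kappa,d/2+1\}$. Our main result is the following.

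**Theorem 1** *There are absolute constants $c,C>0$ such that, for every $d$ and every $H$:*

*(i) if $0<\varepsilon<1$, then $M(H,\varepsilon)\le C\nu\log(2\kappa/\varepsilon)$;*

*(ii) if $\nu\ge100$ and $\varepsilon\le10^{-7}$, then $M(H,\varepsilon)\ge c\,\nu\log(1/\varepsilon)$;*

*(iii) if $\nu\ge C$ and $\varepsilon\le\nu^{-8}$, then $M_{\rm ran}(H,\varepsilon)\ge c\,\nu\log(1/\varepsilon)/\log\nu$.*

*In particular, $M(H,\varepsilon)=\Theta(\nu\log(1/\varepsilon))$ whenever $\nu\ge100$ and $\varepsilon\le\min\{10^{-7},1/\kappa\}$.*

We do not know whether the factor $\log\nu$ in (iii) can be removed. For $\varepsilon>1/\kappa$, the bounds (i) and (ii) differ by an additive term $O(\nu\log\kappa)$.

The theorem is proved at the end of the section, after one proposition for each part. Both lower bounds use the condition

$$\begin{cases}X_-,X_+\text{ are orthogonal $H$-invariant subspaces of dimension } m,\\ H\preceq\Lambda^{-1}I\text{ on }X_-,\qquad H\succeq\Lambda I\text{ on }X_+.\end{cases} \tag{A$_{m,\Lambda}$}$$

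We write $p_\pm$ for the projections of $p$ onto $X_\pm$. Both also use the *change of frame*

$$p=c+\rho p',\qquad J(p)=-\langle Hc,p\rangle+\alpha+\rho^2J'(p'), \tag{3}$$

where $c\in X$, $\rho>0$ and $\alpha\in\mathbb R$. It turns (2) for $J$ into (2) for $J'$, and the call $(u,\gamma)$ into the call $((u-c+\gamma Hc)/\rho,\gamma)$.

### 2.1 The inner method

Let $r$ attain the minimum in Definition 2. Let $Z$ be spanned by eigenvectors of $H$ for $\sigma_{r+1}^2,\dots,\sigma_{d-r}^2$, and let $U=Z^\perp$, so that $\dim U=2r$. Set $\gamma=1/(\sigma_{r+1}\sigma_{d-r})$ and $\omega=128\nu$. The method builds a convex model, minimizes it over $Z$, and averages over $U$:

$$\begin{cases}w_0=0\\ \text{For }t=0,1,\dots\\ \quad \xi_t=\gamma^{-1}\big(w_t-\operatorname{prox}_{\gamma J}(w_t-\gamma Hw_t)\big)\\ \quad a_t=(H^{-1}+\gamma I)\xi_t,\qquad \mu_t=\gamma\|\xi_t\|^2\\ \quad q_t(v)=\|v-w_t\|_H^2+\langle a_t,v-w_t\rangle_H+\mu_t/2\\ \quad Q_t=\max_{i\le t}q_i,\qquad v_t=\arg\min Q_t,\qquad \Delta_t=-Q_t(v_t)\\ \quad z_t(y)=\arg\min_{z\in Z}Q_t(y+z),\qquad \phi_t(y)=Q_t(y+z_t(y))\quad(y\in U)\\ \quad w_{t+1}=\mathbb E\,[\,y+z_t(y)\,],\quad y\text{ having density proportional to }e^{-\omega\phi_t/\Delta_t}.\end{cases} \tag{4}$$

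If $\xi_t=0$, then $w_t=\bar p$ and the method stops. If $r=0$, integration over $U$ means evaluation at $0$.

**Proposition 1** *Unless (4) has stopped at $\bar p$,*

$$\|v_t-\bar p\|^2\le24\kappa^8(4/5)^{t/(129\nu)}\|\bar p\|^2.$$

*Proof* We have $\xi_t-Hw_t\in\partial J(w_t-\gamma\xi_t)$ and $-H\bar p\in\partial J(\bar p)$. With $e_t=w_t-\bar p$, monotonicity gives the inequality familiar from projection methods [16]:

$$\|e_t\|_H^2+\mu_t\le\langle a_t,e_t\rangle_H. \tag{5}$$

The spectrum of $\gamma H$ lies in $[\kappa^{-2},\kappa^2]$, and on $Z$ it lies in $[\nu^{-1},\nu]$. Since $(1+s)^2/s\le4\max\{s,1/s\}$,

$$\|a_t\|_H^2\le4\kappa^2\mu_t,\qquad\|a_t^Z\|_H^2\le4\nu\mu_t, \tag{6}$$

where $a_t^Z$ is the component of $a_t$ in $Z$.

By (5), $q_t(\bar p)\le-\mu_t/2<0$. Thus $\Delta_t>0$, and strong convexity gives $\|v_t-\bar p\|_H^2\le\Delta_t$. Inequality (5) also gives $\|a_i-2e_i\|_H\le\|a_i\|_H$, so

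$$q_i(\bar p+h)\le-\mu_i/2+2\kappa\sqrt{\mu_i}\,\|h\|_H+\|h\|_H^2\le3\kappa^2\|h\|_H^2.$$

By convexity,

$$Q_t\big(\tfrac12(v_t+\bar p)+h\big)\le-\Delta_t/2+6\kappa^2\|h\|_H^2. \tag{7}$$

Using the Lebesgue measure of $(U,\|\cdot\|_H)$, define

$$V_t=\Delta_t^{\omega}\int_U\exp\big(-\omega(1+\phi_t(y)/\Delta_t)\big)\,dy.$$

We claim that $V_{t+1}\le\frac45V_t$. Write $\Delta=\Delta_t$, $\tau=\Delta/\omega$, $z=z_t(y)$, $a=a_{t+1}$ and $\mu=\mu_{t+1}$. The vector $y+z$ is integrable, because $\|y+z-v_t\|_H^2\le\phi_t(y)+\Delta$.

We first show that $z$ is concentrated in every direction. For $y\in U$ and $z'\in Z$ we have $Q_t(y+z')=\psi(y,z')+\|z'\|_H^2$, with $\psi$ convex. For $b\in Z$, the function

$$\phi(y,s)=\min_{z'\in Z}\ \psi(y,z')+\|z'-sb/2\|_H^2$$

is jointly convex. It is at most $\phi_t(y)-s\langle b,z\rangle_H+s^2\|b\|_H^2/4$, with equality at $s=0$. Prékopa's theorem (Section 4), applied at $s=-1,0,1$, gives

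$$\mathbb E\,e^{\langle b,z\rangle_H/\tau}\ \mathbb E\,e^{-\langle b,z\rangle_H/\tau}\le e^{\|b\|_H^2/(2\tau)}.$$

Applying Jensen's inequality to the second factor, we get

$$\mathbb E\,e^{\langle b,z-\mathbb Ez\rangle_H/\tau}\le e^{\|b\|_H^2/(2\tau)}. \tag{8}$$

Set $\lambda=1/(8\nu)$, so that $\lambda\|a^Z\|_H^2\le\mu/2$ and $\lambda\Delta/4=4\tau$. Consider the events

$$\langle a,y-\mathbb Ey\rangle_H\ge0,\qquad\phi_t(y)\le-\Delta/2,\qquad\langle a,z-\mathbb Ez\rangle_H\ge-(\mu+\Delta)/4.$$

The first has probability at least $1/e$, by Grünbaum's inequality. The second fails with probability at most $4r/\omega\le1/32$, by (18) and Markov's inequality. The third fails with probability at most $e^{-4}$, by (8) with $b=-\lambda a^Z$. So all three hold with probability at least $1/4$.

In that case, for every $h\in Z$,

$$\begin{aligned}Q_{t+1}(y+z+h)&\ge(1-\lambda)\big(\phi_t(y)+\|h\|_H^2\big)+\lambda\Big(\frac{\mu-\Delta}4+\langle a^Z,h\rangle_H\Big)\\&\ge(1-\lambda)\phi_t(y)+\lambda\frac{\mu-\Delta}4-\frac{\lambda^2}2\|a^Z\|_H^2\ \ge\ \phi_t(y)+4\tau.\end{aligned}$$

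Also $\phi_{t+1}\ge\phi_t$ everywhere. Replacing $\phi_t$ by $\phi_{t+1}$ therefore multiplies $V_t$ by at most $1-(1-e^{-4})/4<4/5$. Replacing then $\Delta_t$ by $\Delta_{t+1}\le\Delta_t$ does not increase it, because $s\mapsto\log s-\phi_{t+1}(y)/s$ is nondecreasing for $s\ge\Delta_{t+1}$. This proves the claim.

Gaussian integration and (7) give

$$V_0=\Delta_0^\omega\Big(\frac{\pi\Delta_0}\omega\Big)^r,\qquad V_t\ge\Delta_t^\omega e^{-\omega/2}\Big(\frac{\pi\Delta_t}{6\kappa^2\omega}\Big)^r.$$

Hence $\Delta_t\le6\kappa^2(4/5)^{t/(\omega+r)}\Delta_0$, where $\omega+r\le129\nu$. Finally, (5) and (6) imply $\|a_0\|_H\le4\kappa^2\|\bar p\|_H$, so $\Delta_0\le\|a_0\|_H^2/4\le4\kappa^4\|\bar p\|_H^2$. Passing to Euclidean norms costs another factor $\kappa^2$. □

### 2.2 The lower bound for deterministic methods

**Proposition 2** *Let $k,j\ge1$ be integers, assume $(\mathrm A_{6k,80k})$, and set $\rho=10^{-6}$. For every deterministic method making at most $jk$ calls there are two penalties, each a maximum of finitely many affine functions, that give it identical answers and values. Their solutions $\bar p,\bar p'$ satisfy*

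$$\|(\bar p-\bar p')_-\|=\rho^j\sqrt k,\qquad\|\bar p\|,\ \|\bar p'\|,\ \|H\bar p\|,\ \|H\bar p'\|\le3\sqrt k.$$

We use a resisting oracle in the sense of [10], organized in phases of $k$ calls. Each call is answered with one new direction in $X_-$ and one in $X_+$, which a Euclidean proximal map cannot tell apart. After each phase we zoom in by the factor $\rho$. The difficulty is to keep $\rho$ independent of $k$, although the solution and the slopes move by about $\sqrt k$ in each phase. To this end we use norms adapted to these movements.

*Proof* **Step 1: the norms.** At call $t=1,\dots,k$ of phase $i=0,1,\dots$ we will choose unit vectors $\theta_{i,t}\in X_-$ and $\eta_{i,t}\in X_+$, mutually orthogonal within the phase, and a number $\chi_{i,t}\in\{0,1\}$. For $0\le t\le k$ put

$$\Theta_{i,t}=\sum_{s\le t}\theta_{i,s},\qquad E_{i,t}=2\sum_{s\le t}\chi_{i,s}\eta_{i,s}.$$

Let $\mathcal T_{i,t}\subset X_-$ be the symmetric convex hull of the *generators*

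$$\Theta_{i,s}\quad(0\le s\le t),\qquad2^{-a}\Theta_{i-a,s}\quad(1\le a\le i,\ 0\le s\le k,\ 4^a\text{ divides }s).$$

At most $k/3$ nonzero generators come from earlier phases. Define $\mathcal E_{i,t}\subset X_+$ in the same way from the vectors $E$.

Let $B$ be the Euclidean unit ball and let $^\circ$ denote the polar in $X$. Omitting the indices, set

$$\mathcal S=(B\cap\mathcal T^\circ)+\mathcal E,\qquad\mathcal D=(B\cap\mathcal E^\circ)+\mathcal T,\qquad N(p)=\max_{s\in\mathcal S}\langle s,p\rangle.$$

Both $\mathcal S$ and $\mathcal D$ contain $B/(2\sqrt k)$, and $N$ is a norm. Moreover,

$$\{N\le1\}\subset\mathcal D\subset\{N\le3\}. \tag{9}$$

Indeed, $N(p)\le1$ implies $p\in\mathcal E^\circ$ and $p\in(B\cap\mathcal T^\circ)^\circ\subset B+\mathcal T$. Since $\mathcal T\perp\mathcal E$, the summand in $B$ lies in $\mathcal E^\circ$. The second inclusion follows by expanding the scalar product.

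**Step 2: the answers.** The adversary keeps a list of affine functions, called *planes*, with maximum $\underline J$ (initially $-\infty$). Each phase has its own frame. We work in the frame of phase $i$ and drop the index $i$.

On receiving the $t$-th call $(u,\gamma)$, the adversary chooses $\theta_t,\eta_t$ as in Step 3 and sets

$$\Gamma_t(p)=\langle E_{t-1},p\rangle+\max\big\{\langle\theta_t+\eta_t,p\rangle,\ N_{t-1}(p)-3\big\}. \tag{10}$$

It returns the answer $p_t$ and the value $f_t$ that belong to the function $\max\{\underline J,\Gamma_t\}$.

By the formula for the subdifferential of a maximum, there is $s_t\in\partial N_{t-1}(p_t)\subset\mathcal S_{t-1}$ such that $p_t$ and $f_t$ are unchanged when $N_{t-1}$ is replaced by $\langle s_t,\cdot\rangle$. The adversary adds to its list the planes

$$\langle E_{t-1}+\theta_t+\eta_t,\cdot\rangle\qquad\text{and}\qquad\langle E_{t-1}+s_t,\cdot\rangle-3,$$

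which are minorants of $\Gamma_t$. With $\lambda_t=N_{t-1}(p_t)$, it uses the definition of $\mathcal S$ and (9) to fix vectors

$$\begin{aligned}\zeta_t&\in B\cap\mathcal T_{t-1}^\circ&&\text{with}\quad s_t\in\zeta_t+\mathcal E_{t-1},\\ \pi_t&\in B\cap\mathcal E_{t-1}^\circ,\quad x_t\in\pi_t+\mathcal T_{t-1}&&\text{with}\quad p_t=\lambda_tx_t.\end{aligned}$$

We call $\theta_t,\zeta_t,\pi_t$ *test vectors*. Finally, $\chi_t=1$ if both entries of the maximum in (10) are negative at $p_t$, and $\chi_t=0$ otherwise.

At the end of phase $i$ put

$$c_i=-\Theta_{i,k}-H^{-1}E_{i,k},\qquad g_i=-Hc_i=E_{i,k}+H\Theta_{i,k}.$$

The next frame is given by (3) with $c=c_i$ and $\alpha=-1/2$. By $(\mathrm A_{6k,80k})$,

$$\|H\Theta_{i,k}\|\le\frac1{80\sqrt k},\qquad\|H^{-1}E_{i,k}\|\le\frac1{40\sqrt k}. \tag{11}$$

**Step 3: the new directions.** We require two properties.

- (O1) The vectors $\theta_t,\eta_t$ are orthogonal to $u$, to $\mathcal T_{t-1}$ and $\mathcal E_{t-1}$, and to the vectors $\theta_s,\eta_s,\zeta_s,\pi_s$, $s<t$, of the current phase.
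- (O2) For each test vector $v$ of phase $i-a$, $a\ge1$, we have $|\langle v,\Theta_t\rangle|\le2\cdot2^a$ and $|\langle v,E_t\rangle|\le4\cdot2^a$.

To obtain (O2) we freeze constraints that are nearly tight, as in discrepancy theory [8]. Let $W=\sum4^{-a}vv^{\top}$, summed over those test vectors. Then $\operatorname{tr}W\le k$, so at most $k$ eigenvalues of $W$ exceed 1.

Take $\theta_t$ orthogonal to the corresponding eigenvectors, to $W\Theta_{t-1}$, and to all $v$ with $|\langle v,\Theta_{t-1}\rangle|>2^a$. Inductively, $\langle W\Theta_t,\Theta_t\rangle\le t$ and $|\langle v,\Theta_t\rangle|\le2^a+1$. The first bound shows that at most $k-1$ vectors $v$ are frozen at any call. Choose $\eta_t$ in the same way, with $E_{t-1}/2$ in place of $\Theta_{t-1}$.

Together with (O1), each of $\theta_t\in X_-$ and $\eta_t\in X_+$ is subject to at most $2k+1+k/3+3(k-1)<6k$ linear conditions. So the choice is possible.

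**Step 4: old data in new norms.** The *slope vectors* of a completed phase $i$ are $g_i$ and the gradients of its planes. Its *point vectors* are $c_i$ and the $x_t$. All are taken in the frame of phase $i$.

Let $\mathcal T',\mathcal E',\mathcal S',\mathcal D'$ be the sets of Step 1 at any time in phase $i+a$, $a\ge1$. We claim that the point vectors of phase $i$ lie in $5\cdot2^a\mathcal D'$ and that its slope vectors lie in $6\cdot2^a\mathcal S'$.

Take a generator $2^{-b}\Theta_{i-b,s}$ of $\mathcal T_{i,k}$, with $b\ge0$, and round $s$ down to a multiple of $4^{a+b}$. The rounded vector lies in $2^a\mathcal T'$. The remainder lies in $X_-\subset(\mathcal E')^\circ$ and has norm at most $2^a$. Hence $\mathcal T_{i,k}\subset2^a\mathcal D'$. In the same way, $\mathcal E_{i,k}\subset2\cdot2^a\mathcal S'$.

Next let $v$ be $\zeta_{i,t}$ or $\theta_{i,t}$, so that $v\in B\cap\mathcal T_{i,t-1}^\circ$. Consider the modulus of its scalar product with a generator of $\mathcal T'$. It is at most 1 for generators from phases before $i$, which lie in $\mathcal T_{i,t-1}$. It is at most 2 for those from phase $i$, by (O1), and at most $2\cdot2^a$ for later ones, by (O2). Thus $v\in2\cdot2^a\mathcal S'$. Likewise $\pi_{i,t}\in4\cdot2^a\mathcal D'$.

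Finally, $\eta_{i,t}\in\mathcal S'$, and the two vectors in (11) lie in $\mathcal S'\cap\mathcal D'$. Adding these inclusions proves the claim.

Set $K=360$. Let $s$ be a slope vector of phase $i$ and $x$ a point vector of phase $h$. The claim, applied in phase $\max\{i,h\}+1$, and (9) give

$$|\langle s,x\rangle|\le K\,2^{|i-h|}. \tag{12}$$

The same bound holds if $i>h$ and $s$ is any element of $\mathcal S_{i,t}$, or if $h>i$ and $x$ is any element of $\mathcal D_{h,t}$.

**Step 5: consistency.** We prove by induction on $i$ the following statements, in the frame of phase $i$ and for $0\le t\le k$.

- (a) Every plane of an earlier phase is less than $-3$ on $\{N_{i,t}\le3\}$.
- (b) Every answer $p$ of an earlier phase, with value $f$, satisfies $f\ge3N_{i,t}(p)$.
- (c) Every plane $\ell$ of phase $i$ satisfies $\ell(c_i)-\langle g_i,c_i\rangle+\frac12\le-\frac1{10}$.
- (d) Every answer $p_s$ of phase $i$ satisfies $f_s-\langle g_i,p_s\rangle+\frac12\ge\frac1{10}(1+\lambda_s)$.

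Superscripts will indicate frames.

*Proof of (a).* Let $\ell$ be a plane of phase $h<i$, with slope vector $s$, and let $p^{(i)}\in3\mathcal D_{i,t}$. For $l\le i$,

$$p^{(l)}=c_l+\rho c_{l+1}+\dots+\rho^{i-l-1}c_{i-1}+\rho^{i-l}p^{(i)}.$$

By (12), the scalar product of $p^{(l)}$ with a slope vector of a completed phase $l-1$ or $l$ is at most $12K$ in modulus. So (c) for phase $h$ gives

$$\ell^{(h+1)}(p^{(h+1)})\le\rho^{-2}\big(-\tfrac1{10}+\rho\langle s-g_h,p^{(h+1)}\rangle\big)\le-\rho^{-2}/20.$$

This bound persists up to frame $i$, because $\ell^{(l+1)}(p^{(l+1)})\le\rho^{-2}\big(\ell^{(l)}(p^{(l)})+12K+\frac12\big)$.

*Proof of (b).* Let $p^{(h)}=\lambda x$ be an answer of phase $h<i$, written as in Step 2. For $l=h+b\le i$ with $b\ge1$,

$$p^{(l)}=\rho^{-b}\big(\lambda x-c_h-\rho c_{h+1}-\dots-\rho^{b-1}c_{l-1}\big).$$

Put $A_b=2K(1+\lambda)(2/\rho)^b$. By (12), $|\langle g_l,p^{(l)}\rangle|\le A_b$ for $l<i$, and $N_{i,t}(p^{(i)})\le A_{i-h}$. By (d), $f^{(h+1)}\ge\rho^{-2}(1+\lambda)/10\ge5A_1$. If $f^{(l)}\ge5A_b$ and $l<i$, then $f^{(l+1)}\ge4\rho^{-2}A_b\ge5A_{b+1}$. Thus $f^{(i)}\ge5A_{i-h}$.

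*Proof of (c).* By (O1), $\langle\theta_t,\Theta_k\rangle=1$ and $|\langle\zeta_t,\Theta_k\rangle|\le2$. So every plane of the phase is at most $-1$ at $-\Theta_k$. Its gradient has norm at most $5\sqrt k$, and (11) gives $\ell(c_i)\le-7/8$. Also $-\langle g_i,c_i\rangle=\|c_i\|_H^2\le1/16$, and (c) follows.

*Proof of (d).* Let $\tau=2\chi_t\langle\eta_t,p_t\rangle$. By (O1), all later directions of the phase are orthogonal to $p_t$. Since $\mathcal T_l$ grows with $l$, for $l\ge t$ we have

$$\langle E_l,p_t\rangle=\langle E_{t-1},p_t\rangle+\tau,\qquad N_l(p_t)\le\lambda_t+|\tau|. \tag{13}$$

We claim that

$$\langle E_{t-1},p_t\rangle+\tau+\max\{0,\lambda_t+|\tau|-3\}\le\Gamma_t(p_t)\le f_t. \tag{14}$$

If $\chi_t=0$, then $\tau=0$ and the maximum in (10) is nonnegative at $p_t$, so (14) holds.

If $\chi_t=1$, then $\lambda_t<3$. Since $E_{t-1}\in\mathcal S_{t-1}$, we have $\Gamma_t\ge-3$. By (a), the planes of earlier phases are inactive near $p_t$ and can be removed without changing the answer. By (O1), both $u$ and the remaining function are invariant under the reflection that exchanges $\theta_t$ and $\eta_t$. The proximal point is unique, so $\langle\theta_t,p_t\rangle=\langle\eta_t,p_t\rangle$. Therefore $\tau=\langle\theta_t+\eta_t,p_t\rangle<0$, and the first inequality in (14) is an equality.

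By (11), $H\Theta_k\in\frac1{40}\mathcal S_{t-1}$. So (13) and (14) give

$$f_t-\langle g_i,p_t\rangle+\tfrac12\ge\tfrac12+\max\{0,\lambda_t-3\}-\tfrac{\lambda_t}{40}\ge\tfrac1{10}(1+\lambda_t).$$

The induction is complete.

It follows that no new plane exceeds a value already returned. For answers of the same phase, (13) and (14) give $\Gamma_l(p_t)\le f_t$ when $l>t$. For answers of earlier phases, use (b) and the bound $\Gamma_l\le3N_{l-1}$, which holds because $E_{l-1},\theta_l,\eta_l\in\mathcal S_{l-1}$. Increasing a function while keeping its value at a proximal point preserves that proximal point. So, at all times, every answer and value returned is correct for $\underline J$.

**Step 6: conclusion.** Pad the run with arbitrary calls until $j+1$ phases are complete. For $i\in\{j,j+1\}$, let $J_i=\max\{\underline J,0\}$, formed at the start of phase $i$ and in its frame. By (b), both functions are consistent with the first $jk$ calls.

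By (a), $J_i$ vanishes near the origin of frame $i$, so this origin solves (2). In the original frame it is the point $\sum_{h<i}\rho^hc_h$. The stated bounds follow from $\|(c_j)_-\|=\sqrt k$ and $\|c_h\|,\|g_h\|\le2.1\sqrt k$. □

### 2.3 The lower bound for randomized methods

Here the penalty must be drawn before the method runs. We nest independent random quadratics, at the price of a zoom factor that is polynomial in the dimension.

**Proposition 3** *There are absolute constants $C_1\ge1$, $c_1>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $\Lambda=C_1m$, and assume $(\mathrm A_{m,\Lambda})$. If $j\ge1$ is an integer and $\varepsilon\le\Lambda^{-8j}$, then $M_{\rm ran}(H,\varepsilon)\ge c_1jm$.*

*Proof* Our penalties depend only on the component in $X_-\oplus X_+$, so we may assume that this space is $X$. In this proof $C$ denotes absolute constants that do not depend on $C_1$.

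**Step 1: one level.** Let $P$ be a uniformly random orthogonal projector of rank $m-2$, and let $b$ be an independent uniform unit vector of $X_-$. Put

$$q(p)=\tfrac\Lambda2\|Pp\|^2+\tfrac1{2\Lambda}\|p\|^2-\langle b,p\rangle,\qquad A=H+\Lambda P+\Lambda^{-1}I.$$

The solution of (2) for $q$ is $c=A^{-1}b$, and $\|c\|\le\Lambda$. We claim that, with probability at least $0.97$,

$$\|p-c\|\le1/\Lambda\quad\Longrightarrow\quad p_-\ne0\ \text{ and }\ \|Pp_-\|\le\|p_-\|/(50m). \tag{15}$$

Let $S$ be the compression of $P$ to $X_-$. Almost surely its kernel has dimension 2. We have

$$\langle Ap,p\rangle\ge\Lambda^{-1}\|p_-\|^2+\Lambda\big(\|p_+\|^2+\|Pp\|^2\big)\ge\Lambda^{-1}\|p_-\|^2+\tfrac\Lambda2\|Pp_-\|^2.$$

Hence $\langle Ac,c\rangle\le\langle b,(\Lambda^{-1}I+\frac\Lambda2S)^{-1}b\rangle$. The mean of the right side over $b$ is at most $(2\Lambda+2\Lambda^{-1}\operatorname{tr}S^\dagger)/m$. By Lemma 1(i) of Section 4 and Markov's inequality, $\langle Ac,c\rangle\le C\Lambda/m$ with probability at least $0.98$. In that case $\|c_+\|,\|Pc_-\|\le C/\sqrt m$.

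A unit vector $x\in\ker S$ satisfies $Ax\in X_-$ and $\|Ax\|\le2/\Lambda$. So the restriction of $A^{-1}$ to $X_-$ has norm at least $\Lambda/2$, and $\|c\|\ge\Lambda/(C\sqrt m)$ with probability at least $0.99$. For $C_1$ large, these estimates imply (15).

**Step 2: nesting.** Let $R=\Lambda^2$ and $\Gamma(p)=4\Lambda^3(\|p\|-R)$. Define $G=\max\{q,\Gamma\}$ for $\|p\|\le2R$, and $G=\Gamma$ elsewhere. For large $\Lambda$ we have $\Gamma>q$ near the sphere $\|p\|=2R$, so $G$ is convex. Also $G=q$ for $\|p\|\le2\Lambda$.

Take independent copies $G_0,\dots,G_{j-1}$, with data $P_i,b_i,c_i$. Let $\ell_i$ be the tangent plane of $G_i$ at $c_i$, whose gradient is $-Hc_i$. With $\rho=\Lambda^{-8}$, set

$$J_{j-1}=G_{j-1},\qquad J_i(p)=\max\big\{G_i(p),\ \ell_i(p)+\Lambda^{-4}+\rho^2J_{i+1}((p-c_i)/\rho)\big\}. \tag{16}$$

Our penalty is $J=J_0$. Each level has its own frame, as in (3).

Write $s=\|p-c_i\|$. We claim that the first entry in (16) is the larger for $s\ge1/\Lambda$, and the second for $s\le3R\rho$. By backward induction, $J_{i+1}$ is convex, is at least $G_{i+1}$, and equals $\Gamma$ outside the ball of radius $2R$. Thus $|J_{i+1}(p)|\le4\Lambda^5(1+\|p\|)$, and the second entry differs from $\ell_i+\Lambda^{-4}$ by at most $4\Lambda^{-3}(\rho+s)$. On the other hand, $G_i-\ell_i\ge\min\{s^2,s\}/(2\Lambda)$ everywhere, and $G_i-\ell_i\le\Lambda s^2$ for $s\le1$. The claim follows for large $\Lambda$.

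Let $B_i$ be the closed ball with centre $c_i$ and radius $1/\Lambda$ in frame $i$. These balls are nested, the solution $\bar p$ is the centre of $B_{j-1}$, and $\|\bar p\|\le2\Lambda$.

Let $J^{[i]}$ be the penalty obtained by stopping the construction at level $i$. It agrees with $J$ outside $B_i$. By convexity, if the answer to a call lies outside $B_i$ for either of these two penalties, then both give the same answer and value.

**Step 3: simulation.** Suppose that the levels below $i$ are known, together with $b_i$ and $P_ib_i$. Then a call $(u,\gamma)$ to $J^{[i]}$, written in frame $i$, can be answered with the single product $P_iu$.

Indeed, by symmetry $\operatorname{prox}_{\gamma G_i}(u)$ lies in $\operatorname{span}\{u,P_iu,b_i,P_ib_i\}$, on which $G_i$ is known. If its norm is less than $3R$, it is the answer, because $J^{[i]}=G_i$ on the ball of radius $3R$. Otherwise the answer also has norm at least $3R$, and it is found by replacing $G_i$ with $\Gamma$.

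**Step 4: counting.** Consider a method that makes $M$ calls and succeeds with probability at least $2/3$. A successful output is within half the radius of $B_{j-1}$ from its centre. Since $J$ is $4\Lambda^3$-Lipschitz, one more call at the output, with $\gamma$ small enough, then has its answer in $B_{j-1}$.

Let $T_i$ be the index of the first answer in $B_i$, and set $T_{-1}=1$. Let $t=\lfloor c_2m\rfloor$ for a small absolute constant $c_2$. Call level $i$ *fast* if $T_i<T_{i-1}+t$.

Condition on the random choices of the method and on the levels below $i$. These determine $T_{i-1}$ and the calls up to that index. By Step 3, we can simulate the next $t$ answers for $J^{[i]}$, and test the conclusion of (15) at each of them, with $2t+1$ products with $P_i$. If level $i$ is fast and (15) holds for it, one of the tests succeeds. By Lemma 1(ii), each level is therefore fast with probability at most $0.05+0.03<0.1$.

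By Markov's inequality, with probability at least $4/5$ no more than half of the levels are fast. This event meets the event of success. Hence $M+1\ge T_{j-1}\ge1+jt/2$. □

*Proof (Theorem 1)* Part (i) follows from Proposition 1.

For an integer $m\le d/2$, Definition 2 gives $\sigma_{m+1}/\sigma_{d-m}\ge\nu-m$. Divide the objective in (2) by $\sigma_{m+1}\sigma_{d-m}$, which only rescales step sizes and values. The eigenvectors of the $m$ smallest and the $m$ largest eigenvalues then give $(\mathrm A_{m,\Lambda})$ for every $0<\Lambda\le\nu-m$.

For (ii), take $k=\lfloor\nu/100\rfloor$ and $m=6k$. By Proposition 2, $jk$ calls do not suffice when $6\varepsilon<10^{-6j}$. For (iii), apply Proposition 3 with $m=\lfloor\nu/(C_1+1)\rfloor$ and $j=\lfloor\log(1/\varepsilon)/(8\log\Lambda)\rfloor$, noting that $\Lambda\le\nu$. □

## 3 Consequences

### 3.1 Nonlinear least squares problems

The error criterion of [13, Definition 2] involves the unknown minimizer $x_*$. It can be guaranteed with a number of inner iterations fixed in advance.

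**Corollary 1** *Let $F'(x_*)$ be injective, with condition numbers $\kappa_*$ and $\nu_*$, and set $\beta=\|F'(x_*)^\dagger\|$. Suppose that, on a ball $B_R(x_*)$, the map $F'$ is $L$-Lipschitz with $\beta LR\le1/2$, and $\|\bar G(x)-x_*\|\le q\|x-x_*\|$ with $q<1$. Let $0<\varepsilon_0<1-q$ and $x_0\in B_R(x_*)$. Then $M=O(\nu_*\log(2\kappa_*/\varepsilon_0))$ iterations of (4) per outer step ensure*

$$\|x_{n+1}-\bar G(x_n)\|\le\varepsilon_0\|x_n-x_*\|,\qquad\|x_n-x_*\|\le(q+\varepsilon_0)^n\|x_0-x_*\|. \tag{17}$$

*Proof* On the ball, each singular value of $F'(x)$ lies between $1/2$ and $3/2$ times the corresponding one at $x_*$. So $\nu\le3\nu_*$ and $\kappa\le3\kappa_*$. Since $\|\bar G(x)-x\|\le2\|x-x_*\|$, it suffices to apply Proposition 1 with relative accuracy $\varepsilon_0/2$ and argue by induction. □

Conditions for the contraction hypothesis are given in [13, Proposition 2]. If $F$ is affine, then $\bar G(x)=x_*$, and the first inequality in (17) is exactly the criterion of Definition 1. In that case the lower bounds also apply to the total number of proximal evaluations of any method for $(\mathcal P)$.

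Three examples show how $\nu$ compares with the classical factors $\kappa$ and $d$.

| Singular values of the Jacobian | Order of $\kappa$ | Order of $\nu$ |
|---|---|---|
| $1,2,\dots,d$ | $d$ | $\sqrt d$ |
| $(i^{-2s}+\mu)^{1/2}$, with $s>0$ fixed, $0<\mu\le1$, $d\ge\mu^{-1/(2s)}$ | $\mu^{-1/2}$ | $\mu^{-1/(2s+2)}$ |
| half equal to $\kappa$, half equal to $1$ | $\kappa$ | $\min\{d,\kappa\}$ |

The first spectrum is typical of a discretized derivative, and both classical bounds are too large by a factor $\sqrt d$. In the last example, conjugate gradients solve a linear system with matrix $H$ in two steps, yet the clustering is of no help against a general penalty.

### 3.2 Saddle point and fixed point problems

**Corollary 2** *Let $d$ be even, $\min\{d,Q\}\ge100$ and $\varepsilon\le\min\{10^{-8},1/Q\}$. Consider finding $u$ with $\|u-\bar u\|\le\varepsilon\|\bar u\|$, where $\bar u$ is either*

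*(a) the fixed point of a Euclidean $(1-1/Q)$-contraction $T$ of $\mathbb R^d$, accessed through its values, or*

*(b) the saddle point of a function $\mathcal L$ on $\mathbb R^{d/2}\times\mathbb R^{d/2}$ that is 1-strongly convex-concave and has $Q$-Lipschitz gradient, accessed through values and gradients.*

*In both cases the optimal worst-case number of evaluations for deterministic methods is $\Theta(\min\{d,Q\}\log(1/\varepsilon))$.*

*Proof* Let $k=\lfloor\min\{d,Q\}/100\rfloor$, $\Lambda=80k$ and $q=(\Lambda-1)/(\Lambda+1)\le1-1/Q$. Put $H=\operatorname{diag}(\Lambda^{-1}I,\Lambda I)$ and $\Sigma=\operatorname{diag}(I,-I)$, with blocks of size $d/2$. For a penalty $J$ define

$$\psi(u)=\tfrac12\|u\|^2-2\min_p\big\{J(p)+\tfrac12\|p-u\|^2\big\}.$$

Its gradient $2\operatorname{prox}_J-I$ is nonexpansive. Therefore

$$T=q\Sigma\nabla\psi\qquad\text{and}\qquad\mathcal L(u)=\frac{\frac12\langle\Sigma u,u\rangle-q\psi(u)}{1-q}$$

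belong to the classes (a) and (b), and one call evaluates $T$, $\mathcal L$ and $\nabla\mathcal L$. Since $q\Sigma(I+H)=I-H$, in both cases $\bar u=(I-H)\bar p$.

For the two penalties of Proposition 2, these points have norm at most $6\sqrt k$ and are at least $\rho^j\sqrt k/2$ apart. Thus $jk$ evaluations do not suffice when $24\varepsilon<\rho^j$.

The upper bounds are classical. The operator $A=I-T$, or $A=\Sigma\nabla\mathcal L$, is strongly monotone, with Lipschitz constant at most $2Q$ times its modulus. The extragradient method needs $O(Q\log(1/\varepsilon))$ evaluations [18].

For the bound in terms of $d$, the value $A(0)$ locates $\bar u$ in a ball of radius at most $2Q\|\bar u\|$. Each cut $\langle A(w),\cdot-w\rangle\le0$ retains the ball of radius $\|w-\bar u\|/(2Q)$ around $\bar u$. So the centre of gravity method, returning the evaluated point with least $\|A(w)\|$, needs $O(d\log(Q/\varepsilon))$ evaluations; compare [6, 10]. □

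## 4 Auxiliary results

We used three facts about log-concave densities. Let $\phi$ be finite, convex and coercive on $\mathbb R^s$, and let $y$ have density proportional to $e^{-\phi/\tau}$.

*Grünbaum's inequality* states that every closed half-space containing $\mathbb Ey$ has probability at least $1/e$; see [7]. Next, if $y_0$ minimizes $\phi$, convexity and integration by parts give

$$\mathbb E\,\phi(y)-\min\phi\le\mathbb E\,\langle\nabla\phi(y),y-y_0\rangle=s\tau. \tag{18}$$

*Prékopa's theorem* [14] states that integrating a log-concave function over some of its variables gives a log-concave function of the others.

The next lemma relies on the rotational invariance technique for matrix-vector queries used in [2, 17].

**Lemma 1** *There is an absolute constant $c_0>0$ such that the following holds for all large $m$. Let $X_-\subset\mathbb R^{2m}$ have dimension $m$, let $P$ be a uniformly random orthogonal projector of given rank, and let $S$ be its compression to $X_-$.*

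*(i) If the rank is $m-2$ or $m+2$, then $\operatorname{tr}S^\dagger\le1800m^2$ with probability at least $0.99$.*

*(ii) If the rank is $m-2$, a method using at most $c_0m$ adaptive products with $P$ finds a nonzero $x\in X_-$ with $\|Px\|\le\|x\|/(50m)$ with probability at most $0.05$.*

*Proof* (i) Realize $P$ as the projector onto the row space of a standard Gaussian matrix $D$ with $m\pm2$ rows. Let $D_-$ be the restriction of $D$ to $X_-$. Then $S\succeq D_-^{\top}D_-/\|D\|^2$, and the two sides have the same kernel. Hence $\operatorname{tr}S^\dagger\le\|D\|^2\|D_-^\dagger\|_F^2$.

A standard Gaussian $l\times(l+2)$ matrix has a pseudoinverse with mean squared Frobenius norm $l$, and $\|D\|\le3\sqrt m$ with probability tending to one; see [5, Section 10]. Thus $\mathbb E\|D_-^\dagger\|_F^2\le m$, and Markov's inequality gives the claim.

(ii) One further product decides whether the output is valid. For rank $m+2$, the matrix $S$ is almost surely invertible, so by (i) a valid $x$ exists with probability at most $0.01$. It remains to compare the transcripts for the two ranks.

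We may assume that each query $v$ is a unit vector orthogonal to the span $W$ of the earlier queries and replies, since $W$ is $P$-invariant and $P$ is known on it. After $t$ products, rotational invariance shows that $P|_{W^\perp}$ is a uniform projector of rank $m\pm2-t$ in dimension $2m-2t$. Therefore

$$Pv=\xi v+\sqrt{\xi(1-\xi)}\,w,$$

where $\xi\sim\operatorname{Beta}(h\pm1,h\mp1)$ with $h=(m-t)/2$, and $w$ is an independent uniform unit vector orthogonal to $W$ and $v$.

The Kullback-Leibler divergence between these two Beta laws is $2/h+2/(h-1)$, which is $O(1/m)$ for $t\le m/2$. By the chain rule and Pinsker's inequality, the total variation distance between the transcripts is at most $0.04$ if $c_0$ is small and $m$ is large. □

## References

1. S. Becker, J. Fadili, and P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.*, 29:2445–2481, 2019.
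2. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.
3. M. P. Friedlander and G. Goh. Efficient evaluation of scaled proximal operators. *Electron. Trans. Numer. Anal.*, 46:1–22, 2017.
4. E. Gladin, M. Alkousa, and A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other (in Russian). arXiv:2102.00584, 2021.
5. N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.
6. Z. Huang, L. Khachiyan, and K. Sikorski. Approximating fixed points of weakly contracting mappings. *J. Complexity*, 15:200–213, 1999.
7. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.
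8. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.
9. D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
10. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
11. Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.
12. Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.
13. F. Porta, S. Villa, M. Viola, and M. Zach. On the inexact proximal Gauss-Newton methods for regularized nonlinear least squares problems.
14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
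15. S. Salzo and S. Villa. Convergence analysis of a proximal Gauss-Newton method. *Comput. Optim. Appl.*, 53:557–589, 2012.
16. M. V. Solodov and P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.*, 34:1814–1830, 1996.
17. X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. In *International Colloquium on Automata, Languages, and Programming*, 2019.
18. P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 60:237–252, 1995.
19. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
20. J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 194:901–935, 2022.
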